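# Function Design Within a Factor of Two of Optimal for Every Procurement Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller allocates resources irrevocably to a sequence of customers and pays a convex, possibly non-separable procurement cost with increasing gradient. Ray, Sadeghi, Ratliff and Fazel run a greedy primal-dual algorithm on a surrogate of this cost. They find an optimal surrogate for polynomials and leave the general design question open. We give, for every such cost and in every dimension, an explicit surrogate whose competitive ratio is at most twice that of the best randomized online algorithm. In fact, its ratio is at most twice the optimal ratio of the hardest single-resource problem obtained by restricting the cost to a ray, and in this comparison the factor two cannot be improved. For each class of costs with prescribed superlinear growth, our design method gives the exact worst-case ratio. Finally, for every cost and every number of customers, we determine the optimal ratio up to a universal constant.

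## 1 Introduction

A seller offers $D$ resources to $T$ customers. Customer $t$ pays $v_t(x_t)$ for a bundle $x_t\in[0,1]^D$, and procuring the total allocation $u$ costs $f(u)$. With hindsight, the seller would earn

$$
\mathrm{OPT}=\max_{x_1,\dots,x_T\in[0,1]^D}\ \sum_{t=1}^T v_t(x_t)-f\Big(\sum_{t=1}^T x_t\Big).\tag{P}
$$

In the online problem $f$ is known, but $x_t$ must be fixed before $v_{t+1}$ is revealed.

The model goes back to Blum, Gupta, Mansour and Sharma [BGMS11]. For separable costs, Huang and Kim [HK15] describe the optimal competitive ratio implicitly, as the threshold at which a differential equation becomes solvable. Sang, Sun and Tan [SST26] analyze this equation when the elasticity of the marginal cost is bounded and monotone.

Much less is known for non-separable costs. Chan, Huang and Kang [CHK15] obtain the ratio $O(\tau)$ for convex polynomials of degree $\tau$ with nonnegative coefficients. Ray, Sadeghi, Ratliff and Fazel [RSRF20] treat the problem as one of *function design*: allocate greedily as though the cost were a surrogate $\Phi$, and optimize over $\Phi$. This gives the tight ratio $\tau^{\tau/(\tau-1)}$ for polynomials. For other costs, they search a finite-dimensional family of surrogates on a grid whose size is exponential in $D$, with no guarantee relative to the best algorithm. They ask for richer families, and for the best design for a given class of costs.

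Three basic questions therefore remain. How much is lost by restricting to surrogates? Which surrogate should be used? Which costs admit a finite ratio at all?

### 1.1 Contributions

Our results cover the class of costs considered in [RSRF20]. Let $\alpha_T(f)\ge1$ be the optimal ratio of randomized algorithms with $T$ customers, and let $\alpha(f)=\sup_T\alpha_T(f)$. Let $\alpha_{\rm ray}(f)$ be the supremum of the optimal ratios of the single-resource costs $\rho\mapsto f(\rho w)$.

- **A surrogate for every cost.** We prove
$$\alpha_{\rm ray}(f)\le\alpha(f)\le2\,\alpha_{\rm ray}(f).$$
The upper bound is achieved by the algorithm of [RSRF20] with an explicit average of dilations of $f$ as the surrogate (Theorem 5.3). The averaging weights depend on $f$ only through one number. The constant $2$ is best possible (Theorem 6.1).

- **Exact ratios for classes of costs.** The weights come from a convex program whose unknown is a function of one variable. For every class of the form $f(\rho u)\le\omega(\rho)f(u)$ with $\omega$ a growth function, the value of this program is exactly the worst-case optimal ratio (Theorem 5.6). For the class $\lambda f(u)\le u^\top\nabla f(u)\le\tau f(u)$, it equals
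$$\lambda^{\lambda/(\lambda-1)}+\tau-\lambda+\ln\frac{\tau-1}{\lambda-1}.$$

- **Every cost and every horizon.** We determine $\alpha_T(f)$ within a universal constant from the *surplus* $g(u)=u^\top\nabla f(u)-f(u)$ (Theorem 5.8). In particular, $\alpha(f)$ is finite if and only if $g(2u)\le Cg(u)$ for some $C$, and then $\alpha(f)=\Theta(1+\log C)$ for the least such $C\ge1$. For fixed $T$ the algorithm must also cap its allocations. For an exponential cost the optimal ratio is $\Theta(\sqrt T)$, while every uncapped surrogate has ratio $\Omega(T)$ (Proposition 6.2).

### 1.2 Organization

Sections 2 and 3 set up notation, the model and the algorithm. Section 4 gives one sufficient and one necessary condition for competitiveness. Section 5 contains the design results, and Section 6 the extremal examples. Section 7 treats posted prices, and Section 8 discusses earlier work. Three lemmas are proved in Appendix A.

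### 1.3 Motivating Examples

**A shared energy bill.** Machine $i$ draws power $\phi_i(u_i)$, and the utility applies a convex tariff $\phi_0$ to the total. The cost $\phi_0(\sum_i\phi_i(u_i))$ is in general neither separable nor polynomial. Suppose all these functions are smooth and convex, the elasticity $y\phi_i'(y)/\phi_i(y)$ of each machine lies in $[2,3]$, and that of the tariff lies in $[1,2]$. Corollary 5.7 then gives a ratio below $9.61$ for any number of machines.

**A finite selling season.** Overtime and congestion costs may grow exponentially. No constant ratio is then possible, and the seller needs to know how the ratio depends on the number of customers. Theorem 5.8 answers this.

## 2 Preliminaries

Vector inequalities are coordinatewise, and "increasing" is meant in the weak sense. For $f:\mathbb R_+^D\to\mathbb R_+$ with $f(0)=0$, the conjugate
$$f^*(p)=\sup_{w\succeq0}\ p^\top w-f(w)\in[0,\infty]$$
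is convex and increasing. If $f$ is convex and differentiable, its *surplus* is
$$g(u)=u^\top\nabla f(u)-f(u)=f^*(\nabla f(u)).$$
This is the profit from selling $u$ at marginal cost.

For $r>0$, the *dilation* $f_r(u)=rf(u/r)$ satisfies
$$
\nabla f_r(u)=\nabla f(u/r),\qquad \frac{\partial}{\partial r}f_r(u)=-g(u/r).\tag{1}
$$
The Fenchel–Young inequality for the pair $\nabla f(y)$ and $w/r$ reads
$$
\nabla f(y)^\top w\le r\,g(y)+f_r(w).\tag{2}
$$
For a bounded measurable function $h$ on $(0,1]$, we write $\bar h(s)=\frac1s\int_0^sh(\sigma)\,d\sigma$. Integrals without limits are over $(0,1]$.

## 3 Problem Statement

**Assumption 3.1.** Each $v_t:[0,1]^D\to\mathbb R_+$ is continuous, concave and increasing, with $v_t(0)=0$.

**Assumption 3.2.** The function $f:\mathbb R_+^D\to\mathbb R_+$ is convex and continuously differentiable, $f(0)=0$, and $\nabla f$ is increasing.

We call any function satisfying Assumption 3.2 a *cost*. A cost is increasing and superadditive, and its surplus is increasing. An average of its dilations $f_r$, with $r$ in a compact subset of $(0,\infty)$, is again a cost.

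### 3.1 Performance Metric

Let ALG be the objective of (P) at the algorithm's allocations. For $a\ge1$, a possibly randomized algorithm is *$a$-competitive* if $a\,\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}$ on every fixed sequence of customers. Our ratios are the reciprocals of those in [RSRF20].

Let $\alpha_T(f)$ be the infimum of such $a$ over all algorithms that know $f$ and $T$. Put
$$
\alpha(f)=\sup_T\alpha_T(f),\qquad 
\alpha_{\rm ray}(f)=\sup_{w\succeq0,\ \|w\|_\infty=1}\alpha\big(\rho\mapsto f(\rho w)\big).
$$

### 3.2 Primal-Dual Algorithm

> **Algorithm 1.** *Input:* a cost $\Phi$ (the surrogate) and a cap $\delta\in(0,1]$.
>
> Set $u_0=0$. When $v_t$ arrives, allocate
> $$x_t\in\arg\max_{x\in[0,\delta]^D}\ v_t(x)-\Phi(u_{t-1}+x)$$
> and set $u_t=u_{t-1}+x_t$.

For $\delta=1$ this is the simultaneous-update algorithm of [RSRF20]. We take $\delta=1$ unless stated otherwise.

## 4 Competitive Ratio Analysis

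The case $\delta=1$ of the first result is due to [RSRF20].

**Theorem 4.1.** *Let $a\ge1$, and suppose that*
$$
f^*(\nabla\Phi(u))\le a\,\big(\Phi(u)-f(u)\big)\tag{3}
$$
*for all $u\in[0,\delta T]^D$. Then Algorithm 1 is $\max\{a,1/\delta\}$-competitive.*

*Proof.* Let $p_t=\nabla\Phi(u_t)$. For $y\in[0,\delta]^D$, compare $x_t$ with $x_t+\epsilon(y-x_t)$, use concavity of $v_t$, and let $\epsilon\downarrow0$. This shows that $x_t$ maximizes $v_t(y)-p_t^\top y$ over $[0,\delta]^D$. Call the maximum $\pi_t\ge0$.

Since $v_t(\delta y)\ge\delta v_t(y)$, we have $v_t(y)-p_t^\top y\le\pi_t/\delta$ on all of $[0,1]^D$. Together with $p_t\preceq p_T$, this gives
$$\mathrm{OPT}\le\frac1\delta\sum_t\pi_t+f^*(p_T).$$
Convexity gives $p_t^\top x_t\ge\Phi(u_t)-\Phi(u_{t-1})$, so
$$\mathrm{ALG}\ge\sum_t\pi_t+\Phi(u_T)-f(u_T)\ge\sum_t\pi_t+\frac1af^*(p_T).\qquad\square$$

Our lower bounds use price sequences that stop without warning, as in [HK15].

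**Lemma 4.2.** *Let $h:(0,1]\to\mathbb R_+^D$ be bounded and measurable, and put $H_M(p)=\max_{w\in[0,M]^D}p^\top w-f(w)$.*

1. *Let $1=s_1>\dots>s_n>s_{n+1}=0$, and let $M$ be a positive integer with $nM\le T$. If $\alpha_T(f)\le a<\infty$, then*
$$\sum_{j=1}^n(s_j-s_{j+1})\,H_M(\bar h(s_j))\le a\int f^*(h).$$
2. *If $\alpha(f)\le a<\infty$, then $\int f^*(\bar h)\le a\int f^*(h)$.*

*Proof.* Draw $\xi$ uniformly from $(0,1]$. For $j=1,\dots,n$, phase $j$ takes place if $\xi\le s_j$. It consists of $M$ customers with the linear valuation $\bar h(s_j)^\top x$. All remaining customers have valuation zero. If the last phase is $j$, then $\mathrm{OPT}\ge H_M(\bar h(s_j))$. Hence the left side in part 1 is at most $\mathbb E[\mathrm{OPT}]$.

Fix an algorithm, and let $y_j$ be its total allocation in phase $j$ when all phases take place. The vectors $y_j$ depend only on the algorithm's coins, so they are independent of $\xi$. On the actual input, the algorithm allocates $y_j$ in phase $j$ whenever that phase occurs.

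Put $U=\sum_j\mathbf 1\{\xi\le s_j\}\,y_j$. The expected revenue is
$$\sum_js_j\,\bar h(s_j)^\top\mathbb E[y_j]=\mathbb E[h(\xi)^\top U].$$
Therefore $\mathbb E[\mathrm{ALG}]\le\mathbb E[h(\xi)^\top U-f(U)]\le\int f^*(h)$, which proves part 1.

For part 2, take equally spaced $s_j$ and let $n\to\infty$. The Riemann sums converge because $H_M\circ\bar h$ is bounded and continuous. Then let $M\to\infty$ and use monotone convergence. $\square$

## 5 Designing the Surrogate Function

Condition (3) is a nonlinear partial differential inequality in $D$ variables, and its solution must be convex with increasing gradient. We obtain solutions from a problem whose unknown is a function of one variable.

### 5.1 A One-Dimensional Design Problem

A *profile* is a bounded measurable function $\theta:(0,1]\to(0,\infty)$. Consider
$$
\begin{array}{ll}
\text{minimize}&A(\theta):=\displaystyle\int\frac{\theta(s)}s\,ds\\[2mm]
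\text{subject to}&\displaystyle\int f_{\theta(s)}(w)\,ds\le f(w)\quad\text{for all }w\succeq0.
\end{array}\tag{Q}
$$
The program is convex in $\theta$, and each constraint involves $f$ on a single ray. Let $\beta(f)$ be the larger of $1$ and its optimal value.

**Theorem 5.1.** *Let $\theta$ be feasible for (Q), and let $a\ge1$ satisfy $a>A(\theta)$. Define*
$$
r(s)=1-\frac1a\int_s^1\frac{\theta(\sigma)}\sigma\,d\sigma,\qquad
\Phi(u)=\int r(s)\,f\Big(\frac u{r(s)}\Big)\,ds.\tag{4}
$$
*Then $\Phi$ is a cost and satisfies (3) on all of $\mathbb R_+^D$. In particular, $\alpha(f)\le\beta(f)$.*

*Proof.* We have $0<1-A(\theta)/a\le r(s)\le1$, so $\Phi$ is a cost. First,
$$
\Phi(u)-f(u)\overset{(a)}=\int_0^1\!\!\int_s^1g\Big(\frac u{r(\sigma)}\Big)r'(\sigma)\,d\sigma\,ds
\overset{(b)}=\frac1a\int\theta(\sigma)\,g\Big(\frac u{r(\sigma)}\Big)\,d\sigma.
$$
Here (a) uses (1) and $r(1)=1$. Step (b) exchanges the integrals and uses $\sigma r'(\sigma)=\theta(\sigma)/a$. Next, for every $w\succeq0$,
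$$
\begin{aligned}
\nabla\Phi(u)^\top w=\int\nabla f\Big(\frac u{r(s)}\Big)^{\!\top}w\,ds
&\overset{(c)}\le\int\Big[\theta(s)\,g\Big(\frac u{r(s)}\Big)+f_{\theta(s)}(w)\Big]ds\\
&\overset{(d)}\le a\big(\Phi(u)-f(u)\big)+f(w).
\end{aligned}
$$
Step (c) is (2) with parameter $\theta(s)$. Step (d) uses the first identity and feasibility. Subtracting $f(w)$ and taking the supremum over $w$ gives (3). $\square$

**Comparison to [RSRF20].** Suppose $\tau>1$ and $g(\rho u)\le\rho^\tau g(u)$ for all $\rho\ge1$. This holds for polynomials of degree at most $\tau$ with nonnegative coefficients. By (1),
$$f_\theta(w)-f(w)\le g(w)\,\frac{\theta^{1-\tau}-1}{\tau-1}\qquad\text{for every }\theta>0.$$
So $\theta(s)=\tau^{1/(\tau-1)}s^{1/\tau}$ is feasible, with $A(\theta)=\tau^{\tau/(\tau-1)}$. Thus (Q) recovers the optimal polynomial bound.

### 5.2 General Case

We now show that the mere existence of a competitive algorithm makes an explicit profile feasible. The link is a dual form of Lemma 4.2.

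**Lemma 5.2.** *Let $\phi$ be a cost with $\alpha(\phi)\le a<\infty$. Let $k$ be a bounded measurable map from $(0,1]$ to the domain of $\phi$ that vanishes near $0$. Put $y(s)=\frac1a\int_s^1k(\sigma)\,d\sigma/\sigma$. Then*
$$a\int\phi(y)\le\int\phi(k).$$

The proof is in Appendix A.1. For $a>1$, put
$$b=e^{-a},\qquad \eta=\frac{1-b}a-b.$$
Then $\eta>0$ and $b+\eta<1$. Define the profile
$$
\theta_a(s)=\begin{cases}(s/b)^{1/(a-1)},&0<s\le b,\\ 1,&b<s\le1-\eta,\\ 1/\eta,&1-\eta<s\le1.\end{cases}
$$

**Theorem 5.3.** *Let $f$ be any cost, and let $a>1$ satisfy $a\ge\alpha_{\rm ray}(f)$. Then $\theta_a$ is feasible for (Q), and $A(\theta_a)<2a$. Hence Algorithm 1, with the surrogate (4) built from $\theta_a$ and the parameter $2a$, is $2a$-competitive for every $T$. Consequently,*
$$
\alpha_{\rm ray}(f)\le\alpha(f)\le\beta(f)\le2\,\alpha_{\rm ray}(f).
$$

*Proof.* **Feasibility.** Fix a nonzero $w\succeq0$ and $\epsilon\in(0,b)$. Let
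$$
k(s)=\begin{cases}0,&s<\epsilon,\\(b/s)^{1/a},&\epsilon\le s\le b,\\1,&s>b,\end{cases}
\qquad y(s)=\frac1a\int_s^1\frac{k(\sigma)}\sigma\,d\sigma.
$$
Then $y(s)=\frac1a\ln\frac1s$ on $[b,1]$, and $y=k$ on $[\epsilon,b]$.

Apply Lemma 5.2 to the cost $\rho\mapsto f(\rho w/\|w\|_\infty)$ and the map $\|w\|_\infty k$. Discard the nonnegative contribution of $(0,\epsilon)$ to the left side, and cancel one copy of the finite integral over $[\epsilon,b]$. Letting $\epsilon\downarrow0$ gives
$$
a\int_b^1f\big(y(s)w\big)\,ds+(a-1)\int_0^bf\big((b/s)^{1/a}w\big)\,ds\le(1-b)f(w).\tag{5}
$$

We have $\int_b^1y=\frac1a\int_0^axe^{-x}dx=\eta$. By Jensen's inequality and $f(0)=0$, the first term of (5) is at least $af(\eta w)$. For the second term, substituting $s=bx^a$ and then $\sigma=bx^{a-1}$ gives
$$
(a-1)\int_0^bf\big((b/s)^{1/a}w\big)\,ds
=a(a-1)b\int_0^1f(w/x)\,x^{a-1}dx
=a\int_0^bf_{\theta_a(\sigma)}(w)\,d\sigma.
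$$
Dividing (5) by $a$, we obtain
$$
f(\eta w)+\int_0^bf_{\theta_a(s)}(w)\,ds\le(\eta+b)f(w).
$$
In the constraint of (Q), the interval $(1-\eta,1]$ contributes $\eta f_{1/\eta}(w)=f(\eta w)$. The interval $(b,1-\eta]$ contributes $(1-\eta-b)f(w)$. So $\theta_a$ is feasible.

**Value.** Direct integration gives
$$
A(\theta_a)=(a-1)+\ln\frac{1-\eta}b+\frac1\eta\ln\frac1{1-\eta}
=2a-1+\frac{1-\eta}\eta\ln\frac1{1-\eta}<2a,
$$
because $\ln\frac1{1-\eta}<\frac\eta{1-\eta}$. Theorems 5.1 and 4.1 now apply. Letting $a\downarrow\alpha_{\rm ray}(f)$ gives $\beta(f)\le2\alpha_{\rm ray}(f)$.

**Rays are no harder than $f$.** Let $\|w\|_\infty=1$, and put $\ell(x)=\min_{i:w_i>0}x_i/w_i$. This function is concave and increasing, and maps $[0,1]^D$ to $[0,1]$. Given single-resource valuations $v_t$, feed $v_t\circ\ell$ to an algorithm for $f$ and allocate $\ell(x_t)$. The revenue is unchanged, and the cost does not increase because $\ell(x)w\preceq x$. Since $\ell(\rho w)=\rho$, the simulated instance has an optimum at least as large as the original. Hence $\alpha_{\rm ray}(f)\le\alpha(f)$. $\square$

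Lemma 4.2 uses only linear valuations, and Lemma 5.2 can also be applied directly to $f$ and the map $k(s)w$. So $\beta(f)\le2\alpha(f)$ remains true when the competing algorithms face only linear valuations.

To implement the surrogate, any upper bound $a$ on $\alpha_{\rm ray}(f)$ suffices. Evaluating $\Phi$ or $\nabla\Phi$ then takes a single one-dimensional integral.

### 5.3 Costs of Prescribed Growth

A *growth function* is a convex function $\omega:\mathbb R_+\to\mathbb R_+$ with
$$
\omega(0)=0,\qquad\omega(1)=1,\qquad\omega(\rho\rho')\le\omega(\rho)\omega(\rho'),\qquad\omega(\rho)=o(\rho)\ \text{ as }\rho\downarrow0.
$$
For a nonzero cost $f$, the least $\omega$ with $f(\rho u)\le\omega(\rho)f(u)$ for all $u$, when finite, automatically has all these properties except the last.

Let $\mathcal F_\omega$ be the class of costs, in any dimension, that satisfy $f(\rho u)\le\omega(\rho)f(u)$ for all $\rho>0$ and $u\succeq0$. Define
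$$
J(\theta)=\int\theta(s)\,\omega\big(1/\theta(s)\big)\,ds,\qquad
\beta_\omega=\inf\{A(\theta):J(\theta)\le1\}.
$$

To prove that $\beta_\omega$ is the exact ratio, we need a supply of hard non-separable costs. Call $q:\mathbb R_+\to\mathbb R_+$ a *price curve* if it is continuous, strictly increasing and strictly concave, and $q(z)=o(z)$ as $z\to\infty$. The *pooled cost* of price curves $\mathbf q=(q_1,\dots,q_D)$ is
$$
f(u)=\max_{z\ge0}\ u^\top\mathbf q(z)-z.\tag{6}
$$

**Lemma 5.4.** *The maximizer $z(u)$ in (6) is unique, and $f$ is a cost with $\nabla f(u)=\mathbf q(z(u))$. Moreover, $f^*(\mathbf q(z))\le z$. If $p\succeq0$ and $p_i\ge q_i(z)$ for some $i$, then $f^*(p)\ge z$.*

**Lemma 5.5.** *Let $q$ be a price curve, and let $B>0$ satisfy $\int q(1/s)\,ds>q(B)$. For every $B'<B$, there are $D$ and $c_1,\dots,c_D>0$ such that the pooled cost of the curves $q_i(z)=q(c_iz)$ has $\alpha(f)\ge B'$.*

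The proofs are in Appendices A.2 and A.3.

**Theorem 5.6.** *For every growth function $\omega$,*
$$\sup_{f\in\mathcal F_\omega}\alpha(f)=\beta_\omega<\infty.$$
*For each $a>\beta_\omega$, a single function $r$ in (4) gives an $a$-competitive algorithm for all $f\in\mathcal F_\omega$.*

*Proof.* **Upper bound.** The function $\omega$ is convex and is not linear on $[0,1]$, so $\omega(\rho)>\rho$ for $\rho>1$. Jensen's inequality then shows that $J(\theta)\le1$ forces $\int\theta\ge1$. Thus $\beta_\omega\ge1$. Every profile with $J(\theta)\le1$ is feasible for every $f\in\mathcal F_\omega$, so Theorem 5.1 applies.

**A multiplier.** Submultiplicativity gives $\omega(\rho)\le C\rho^\tau$ for $\rho\ge1$, for some $C$ and $\tau>1$. The profile $Ms^{1/\tau}$ therefore has $A=M\tau$ and finite $J$. By dominated convergence, $J\to0$ as $M\to\infty$. Hence
$$V(y)=\inf\{A(\theta):J(\theta)\le y\}$$
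is finite, convex and decreasing on $(0,\infty)$. Let $-\mu\le0$ be a subgradient of $V$ at $1$. Whenever $J(\theta)$ is finite,
$$A(\theta)+\mu\big(J(\theta)-1\big)\ge\beta_\omega.$$
Letting $M\downarrow0$ in the profiles above shows that $\mu>0$. With $c=1/\mu$, every profile satisfies $cA(\theta)+J(\theta)\ge1+c\beta_\omega$.

Define
$$
Q(z)=\inf_{\rho>0}\frac{z+\omega(\rho)}\rho=\inf_{\theta>0}\ \big[\theta z+\theta\,\omega(1/\theta)\big].
$$
Since $\omega(\rho)\ge1/\omega(1/\rho)$, the function $\omega$ is superlinear at infinity. So the infimum is attained for $z>0$. The smallest minimizing $\theta$ at $z=c/s$ is increasing in $s$, and hence is a profile. For this profile, the last inequality becomes
$$
\int Q(c/s)\,ds\ge1+c\beta_\omega.\tag{7}
$$

**A hard cost.** The function $Q$ is continuous, concave, strictly increasing and $o(z)$, and $Q(z)\le1+z$. Testing the infimum at $\rho\rho'$ and minimizing over $\rho'$ gives
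$$
\rho\,Q(\omega(\rho)z)\le\omega(\rho)\,Q(z).\tag{8}
$$
Fix $0<B<\beta_\omega$, and for $\epsilon>0$ put
$$q(z)=Q(cz)+\epsilon\int_0^\infty Q(\sigma z)e^{-\sigma}d\sigma.$$
The last integral is strictly concave in $z$. Otherwise $Q$ would be affine on every dilate of some interval, hence on $(0,\infty)$, which is impossible for a strictly increasing function that is $o(z)$. So $q$ is a price curve. For small $\epsilon$, (7) gives
$$q(B)\le1+cB+\epsilon(1+B)<1+c\beta_\omega\le\int q(1/s)\,ds.$$

For any $B'<B$, Lemma 5.5 now provides a pooled cost $f$ with $\alpha(f)\ge B'$. Each of its curves $q_i$ inherits (8). Therefore
$$
f(\rho u)=\max_{z\ge0}\ \rho\,u^\top\mathbf q(\omega(\rho)z)-\omega(\rho)z\le\omega(\rho)f(u).
$$
So $f\in\mathcal F_\omega$. Finally let $B'$ and $B$ tend to $\beta_\omega$. $\square$

**Corollary 5.7.** *Let $1<\lambda\le\tau$. The supremum of $\alpha(f)$ over all costs with $\lambda f(u)\le u^\top\nabla f(u)\le\tau f(u)$ is*
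$$\lambda^{\lambda/(\lambda-1)}+\tau-\lambda+\ln\frac{\tau-1}{\lambda-1}.$$

*Proof.* Integrating along rays, and conversely differentiating at $\rho=1$, identifies this class with $\mathcal F_\omega$ for $\omega(\rho)=\max\{\rho^\lambda,\rho^\tau\}$. Set
$$s_2=\lambda^{-\lambda/(\lambda-1)},\qquad c=(\lambda-1)s_2,\qquad s_1=\frac c{\tau-1},$$
and let
$$
\theta(s)=\begin{cases}(s/s_1)^{1/\tau},&s\le s_1,\\1,&s_1\le s\le s_2,\\(s/s_2)^{1/\lambda},&s\ge s_2.\end{cases}
$$
For each $s$, this value minimizes $c\theta/s+\max\{\theta^{1-\lambda},\theta^{1-\tau}\}$. So the profile minimizes $cA+J$. Also
$$J(\theta)=\tau s_1+(s_2-s_1)+(1-\lambda s_2)=1.$$
It is therefore optimal, and
$$\beta_\omega=A(\theta)=\tau+\ln\frac{s_2}{s_1}+\lambda\big(s_2^{-1/\lambda}-1\big),$$
which is the stated value. $\square$

**Comparison to [CHK15].** That paper uses the single dilation $f(\rho u)/\rho$ with $\rho=\lambda^{1/(\lambda-1)}$. Inserting it in (3), and using $g\le(\tau-1)f$ and $f(u)\le\rho^{-\lambda}f(\rho u)$, gives the bound
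$$\frac{\tau-1}{\lambda-1}\,\lambda^{\lambda/(\lambda-1)}.$$
Corollary 5.7 shows that the true dependence on $1/(\lambda-1)$ is logarithmic and additive.

### 5.4 Finite Horizon

Let $\kappa_T(f)$ be the largest $n\in\{1,\dots,T\}$ such that
$$
g(2u)>2^ng(u)\quad\text{for some }u\in\big[0,\lfloor T/n\rfloor\big]^D.
$$
If there is no such $n$, put $\kappa_T(f)=0$.

**Theorem 5.8.** *For every cost $f$ and every $T$,*
$$\frac{\kappa_T(f)+1}6\le\alpha_T(f)\le5\,\big(\kappa_T(f)+1\big).$$

*Proof.* **Lower bound.** We may assume $n=\kappa_T(f)\ge1$. Take $u$ as in the definition, and put $p=\nabla f(u)$ and $p'=\nabla f(2u)$. The inequality $f(2u)\ge f(u)+p^\top u$ gives
$$2(p'-p)^\top u\ge g(2u)-g(u).$$
Apply Lemma 4.2(1) with $M=\lfloor T/n\rfloor$ and $s_j=2^{1-j}$ for $j\le n$. Let $h=p'$ on $(0,s_n]$ and $h=p$ elsewhere. Then
$$\int f^*(h)\le g(u)+2^{1-n}g(2u)\le3\cdot2^{-n}g(2u).$$
We have $\bar h(s_j)=p+2^{j-n}(p'-p)$. Testing $H_M$ at $w=u$ gives
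$$H_M(\bar h(s_j))\ge g(u)+2^{j-n}(p'-p)^\top u\ge2^{j-n-1}g(2u).$$
The sum in Lemma 4.2(1) is therefore at least $(n+1)2^{-n-1}g(2u)$. Since $g(2u)>0$, we conclude that $\alpha_T(f)\ge(n+1)/6$.

**Upper bound when $\kappa_T(f)<T$.** Put $n=\kappa_T(f)+1\le T$ and $\delta=1/(2n)$. Then $\delta T\le\lfloor T/n\rfloor$, so $g(2u)\le2^ng(u)$ on $[0,\delta T]^D$.

Let $\gamma=2(n+1)\ln2$. Let $R$ be the random variable on $[\frac12,1]$ with $\Pr[R\le r]=e^{-\gamma(1-r)}$. It has an atom of mass $2^{-n-1}$ at $\frac12$. Take $\Phi=\mathbb E[f_R]$. By (1) and monotonicity of $g$,
$$
I:=\Phi(u)-f(u)=\int_{1/2}^1e^{-\gamma(1-r)}g(u/r)\,dr\ge\frac3{4\gamma}\,g(u).
$$
For $u\in[0,\delta T]^D$,
$$
f^*(\nabla\Phi(u))\overset{(a)}\le\mathbb E\big[g(u/R)\big]=\gamma I+2^{-n-1}g(2u)\overset{(b)}\le\gamma I+\tfrac12g(u)\le\tfrac53\gamma I\le5nI.
$$
Step (a) is convexity of $f^*$, and (b) is the bound on $g(2u)$. By Theorem 4.1, Algorithm 1 with cap $\delta$ is $5n$-competitive.

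**Upper bound when $\kappa_T(f)=T$.** Let $y_t$ maximize $v_t-f$ on $[0,1]^D$, and allocate $y_t/T$. Concavity of $v_t$ and convexity of $f$ give
$$\mathrm{ALG}\ge\frac1T\sum_t\big(v_t(y_t)-f(y_t)\big).$$
By superadditivity of $f$, the sum is at least OPT. So $\alpha_T(f)\le T$. $\square$

Taking the supremum over $T$ gives the following.

**Corollary 5.9.** *The ratio $\alpha(f)$ is finite if and only if there is $C\ge1$ with $g(2u)\le Cg(u)$ for all $u$. For the least such $C$,*
$$\tfrac16\log_2C\le\alpha(f)\le5\,(1+\log_2C).$$

## 6 Extremal Examples

The first example shows that coupling between resources can double the optimal ratio.

**Theorem 6.1.** *For every $\epsilon>0$, there is a cost $f$ with $(2-\epsilon)\,\alpha_{\rm ray}(f)\le\alpha(f)<\infty$.*

*Proof.* Fix $n\ge4$. Let $m:(0,\infty)\to(0,\infty)$ be the continuous function with $m(1)=1$ and
$$
\frac{zm'(z)}{m(z)}=\begin{cases}n^{-1/2},&z<1,\\n^{-2},&1<z<e^n,\\n^{-1},&z>e^n.\end{cases}
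$$
Bounding this elasticity by $n^{-1/2}$, and integrating over the three ranges, gives
$$
m(z/n)\ge n^{-1/\sqrt n}\,m(z),\qquad\int m(\sigma z)\,\frac{d\sigma}\sigma\le(n+\sqrt n)\,m(z).\tag{9}
$$

**The pooled cost is hard.** The function $q(z)=\int_0^zd\zeta/m(\zeta)$ is a price curve. Since $m(e^n)=e^{1/n}$,
$$
\int q(1/s)\,ds=q(1)+\int_1^\infty\frac{dz}{z\,m(z)}\ge q(1)+2ne^{-1/n}\ge q(1)+2n-2.
$$
On the other hand, $q(2n-2)\le q(1)+2n-3$. Lemma 5.5 gives a pooled cost $f$, with curves $q(c_iz)$, such that $\alpha(f)\ge2n-3$.

**Its rays are easier.** The ray cost $\phi(\rho)=f(\rho w)$ is the pooled cost of the single curve $q_w(z)=\sum_iw_iq(c_iz)$. Put $m_w=1/q_w'$. By Lemma 5.4,
$$\phi'(m_w(z))=q_w(z),\qquad \phi^*(q_w(z))\le z.$$
For fixed $z$, the ratio $m_w(\sigma z)/m_w(z)$ is a weighted harmonic mean of the ratios $m(c_i\sigma z)/m(c_iz)$. The weights are proportional to $w_ic_i/m(c_iz)$ and do not depend on $\sigma$. A harmonic mean lies between the minimum and the arithmetic mean, so $m_w$ also satisfies (9).

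Put
$$N=(n+\sqrt n)\,n^{1/\sqrt n},\qquad y(z)=\frac1N\int_0^z\frac{m_w(\zeta)}\zeta\,d\zeta.$$
Then $y$ is an increasing bijection of $\mathbb R_+$, and $y(z)\le m_w(z/n)$ by (9). Define a cost $\Phi$ by $\Phi(0)=0$ and $\Phi'(y(z))=q_w(z)$. We have
$$
\frac d{dz}(\Phi-\phi)(y(z))\ge\big(q_w(z)-q_w(z/n)\big)\,y'(z)\ge\frac{(1-1/n)z}{m_w(z)}\cdot\frac{m_w(z)}{Nz}=\frac{n-1}{nN},
$$
where the second inequality uses concavity of $q_w$. Integrating from $0$ shows that $\Phi$ and $\phi$ satisfy (3) with $a=nN/(n-1)$.

Thus $\alpha_{\rm ray}(f)\le(1+o(1))n$ as $n\to\infty$, while $\alpha(f)\ge2n-3$. Theorem 5.3 shows that $\alpha(f)$ is finite. $\square$

The second example shows that the cap in Theorem 5.8 cannot be replaced by a better surrogate.

**Proposition 6.2.** *Let $D=1$ and $f(u)=e^u-1$. Then $\alpha_T(f)=\Theta(\sqrt T)$. However, Algorithm 1 with $\delta=1$ has ratio at least $0.15\lfloor T/2\rfloor$ for every surrogate, even one that depends on $T$.*

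*Proof.* Here $g(u)=\int_0^u\sigma e^\sigma d\sigma$, so $g(2u)=4\int_0^u\sigma e^{2\sigma}d\sigma$. The density proportional to $\sigma e^\sigma$ on $[0,u]$ has mean at least $u/2$. By Jensen's inequality,
$$4e^{u/2}\le\frac{g(2u)}{g(u)}\le4e^u.$$
Hence $\kappa_T(f)=\Theta(\sqrt T)$, and Theorem 5.8 gives the first claim.

Let $M=\lfloor T/2\rfloor$, and suppose the uncapped algorithm is $a$-competitive. We may assume $2a\le M$. Put $p_j=\Phi'(j)$ and $S_j=p_1+\dots+p_j$.

For $j\le M$, consider the following input. Customers $t\le j$ have valuation $(p_t+\epsilon)x$, the next $M$ have valuation $(1-\epsilon)p_jx$, and the rest have valuation zero. The first $j$ customers each receive one unit, and the others produce no revenue. The offline seller can instead sell $2a$ units to the second group. Letting $\epsilon\downarrow0$ gives
$$S_j\ge f(j),\qquad 2ap_j-f(2a)\le aS_j.$$
The second inequality implies $S_j\le2S_{j-1}+f(2a)$. Therefore
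$$e^M-1\le S_M\le(2^M-1)(e^{2a}-1),$$
so $e^M\le2^Me^{2a}$ and $a\ge(1-\ln2)M/2$. $\square$

## 7 Posted Pricing Mechanisms

The surrogates above also work when valuations are private and bundles are indivisible. Let customer $t$ have an arbitrary finite menu in $[0,1]^D$ that contains $0$, and an arbitrary valuation on it with $v_t(0)=0$. The seller posts the prices $\nabla\Phi(u_{t-1})$, and the customer takes a utility-maximizing bundle. ALG and OPT now measure welfare, that is, total value minus cost, over these menus.

**Theorem 7.1.** *If $\Phi$ satisfies (3) on $\mathbb R_+^D$, then for every $\epsilon\in(0,1)$,*
$$\mathrm{ALG}\ge\frac{1-\epsilon}a\,\mathrm{OPT}-\frac\epsilon a\,f\Big(\frac a\epsilon\mathbf 1\Big).$$

*Proof.* Let $p_t=\nabla\Phi(u_t)$, and let $\pi_t\ge0$ be the utility of customer $t$. As in Theorem 4.1, $\mathrm{OPT}\le\sum_t\pi_t+f^*(p_T)$. Since prices increase, $\sum_t(p_t-p_{t-1})^\top x_t\le\mathbf 1^\top p_T$. Hence
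$$
\mathrm{ALG}\ge\sum_t\pi_t+\Phi(u_T)-f(u_T)-\mathbf 1^\top p_T\ge\sum_t\pi_t+\frac1af^*(p_T)-\mathbf 1^\top p_T.
$$
The Fenchel–Young inequality gives $\mathbf 1^\top p_T\le\frac\epsilon a\big(f^*(p_T)+f(\frac a\epsilon\mathbf 1)\big)$, which completes the proof. $\square$

The additive term depends neither on $T$ nor on the valuations.

## 8 Related Work

**Separable costs.** The differential equation of [HK15] characterizes the optimal ratio when an additive loss is allowed. A version without additive loss appears in [SST26]. Theorem 5.3 extends the reach of this single-resource theory to non-separable costs, at the price of a factor two. Corollary 5.9 gives an explicit criterion for finiteness that needs no assumption on elasticity.

**Non-separable costs.** The primal-dual analyses in [CHK15, ABC+16] assume an increasing gradient together with polynomial growth. Kesselheim, Molinaro and Singla [KMS24] approximate norms by norms whose powers have increasing gradients. In the random-order model with matroid constraints, Gupta, Mehta and Molinaro [GMM18] reduce supermodular costs to separable ones with a loss that grows with $D$. The loss in our reduction to rays does not depend on $D$.

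**Surrogate functions.** The view of a surrogate as an optimization variable comes from [EF16, RSRF20], and pricing by a single dilation from [BGMS11, HK15, CHK15]. The construction closest to (4) is Patton's auxiliary objective [Pat25]. It is a fixed average of rescalings that gives the ratio $1-1/e$ for monotone concave objectives with diminishing returns. Our objective is not monotone, and the average has to be adapted to the cost through (Q).

**Hardy inequalities.** Lemma 4.2(2) is an inequality of Hardy type, and its price process is the classical martingale studied by Dubins and Gilat [DG78]. The test function $1/s$ in Lemma 5.5 is standard in the study of Hardy constants of means [PP15]. Kesselheim, Molinaro, Patton and Singla [KMPS26] use martingale maximal inequalities and the minimax theorem to prove that competitive algorithms exist for covering, load balancing and matching. Their method does not by itself produce explicit algorithms.

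## 9 Conclusion & Future Directions

Averages of dilations solve the surrogate design problem within a factor of two for every cost, and exactly for every growth class. Up to a constant, the difficulty of a cost is determined by how quickly its surplus can grow when production doubles.

Theorem 6.1 shows that the factor two is necessary in the comparison with single-resource problems. We have not determined whether each individual cost has some surrogate that attains $\alpha(f)$ exactly. The constants in Theorem 5.8 are not optimized. The question of [RSRF20] about non-convex costs with increasing gradient also remains open, since inequality (2) uses convexity.

## A Missing Proofs in Section 5

### A.1 Proof of Lemma 5.2

Since $k$ is bounded and vanishes near $0$, both $y$ and $h=\nabla\phi(y)$ are bounded. Exchanging the order of integration gives $\int\bar h^\top k=a\int h^\top y$. Therefore
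$$
a\int h^\top y-\int\phi(k)\overset{(a)}\le\int\phi^*(\bar h)\overset{(b)}\le a\int\phi^*(h)\overset{(c)}=a\int h^\top y-a\int\phi(y).
$$
Step (a) is the definition of the conjugate, (b) is Lemma 4.2(2), and (c) is the equality case of the Fenchel–Young inequality. Cancelling the finite term $a\int h^\top y$ proves the lemma. $\square$

### A.2 Proof of Lemma 5.4

Since $q_i(z)=o(z)$, maximizers exist and are locally bounded in $u$. The maximizer is unique by strict concavity when $u\ne0$, and it is $0$ when $u=0$. Hence $z(u)$ is continuous. The inequalities
$$
\mathbf q(z(u))^\top(u'-u)\le f(u')-f(u)\le\mathbf q(z(u'))^\top(u'-u)
$$
then show that $f$ is continuously differentiable, with $\nabla f(u)=\mathbf q(z(u))$.

Suppose $u\preceq u'$ and $z(u')<z(u)$. The function $(u'-u)^\top\mathbf q(z)$ is increasing in $z$, so $z(u)$ would also be optimal for $u'$. This contradicts uniqueness. Thus $z(u)$ and $\nabla f(u)$ are increasing. By (6), $f$ is convex and nonnegative with $f(0)=0$, so it is a cost.

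The bound $f^*(\mathbf q(z))\le z$ is immediate from (6). For the last claim we may assume $z>0$. Let $\gamma>0$ be a supergradient of $q_i$ at $z$, and let $u=e_i/\gamma$. Then $z(u)=z$, so
$$f^*(p)\ge p^\top u-f(u)=\frac{p_i-q_i(z)}\gamma+z\ge z.\qquad\square$$

### A.3 Proof of Lemma 5.5

By monotone convergence, there is $K\ge1$ with
$$\int q\big(\min\{1/s,K\}\big)\,ds\ge q(B).$$
For $\epsilon>0$ and $D\ge1$, put
$$
c_i=(1+\epsilon)^{1-i},\qquad L=K/c_D,\qquad Z(s)=\min\{1/s,L\},\qquad h(s)=\mathbf q(Z(s)).
$$
By Lemma 5.4,
$$\int f^*(h)\le\int Z=1+\ln L\le1+\ln K+D\epsilon.$$

If $i\le D$ and $s\le c_i$, then $c_iZ(s\sigma)\ge\min\{1/\sigma,K\}$ for all $\sigma\in(0,1]$. Hence
$$
\bar h_i(s)=\int q\big(c_iZ(s\sigma)\big)\,d\sigma\ge q(B)=q_i(B/c_i).
$$
Lemma 5.4 now gives $f^*(\bar h(s))\ge B/c_i$. So each of the $D$ intervals $(c_{i+1},c_i]$ contributes at least $B\epsilon/(1+\epsilon)$ to $\int f^*(\bar h)$. By Lemma 4.2(2),
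$$
\alpha(f)\ge\frac{DB\epsilon}{(1+\epsilon)(1+\ln K+D\epsilon)}.
$$
Choosing first $\epsilon$ small and then $D$ large makes this at least $B'$. $\square$
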